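# LARGE SAMPLE THEORY FOR SHAPE RESTRICTED LEAST SQUARES AND SMOOTHING SPLINES OF EVERY ORDER

Claude

*Autonomous unpublished manuscript*

**Running headline:** Limit laws under derivative restrictions.

*Abstract:* Regression under the restriction $f^{(k)}\ge 0$ is studied with a roughness penalty $\alpha\int (f^{(m)})^2$, where $k<2m$. The design is equally spaced and the errors are i.i.d. with finite variance. At an interior point where the regression function is smooth and its $k$th derivative is positive, the limit distribution is found for all sizes of $\alpha$, from zero up to the order that balances bias and variance. The limit is normal if and only if $\alpha n^{2m/(2k+1)}\to\infty$. The case $\alpha=0$ gives the pointwise rate and limit law of the least squares estimator for every $k$. Under the corresponding local conditions, the same argument gives the limit law of the maximum likelihood and least squares estimators of a bounded $k$-monotone density. For $k\ge3$, the existing derivation of that law depends on an interpolation conjecture which was later disproved.

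*Key words and phrases:* Asymptotic normality, Green's function, Kiefer–Wolfowitz theorem, $k$-monotone functions, Smoothing spline.

## 1 Introduction

Qualitative knowledge of a regression function often amounts to the sign of a derivative. A dose-response curve increases, a cost function is convex, and the utility function of a prudent consumer has a non-negative third derivative. For the restriction $f^{(k)}\ge0$, the pointwise theory of least squares and maximum likelihood is due to Prakasa Rao in [18] and Brunk in [7] when $k=1$, and to Mammen in [14] and Groeneboom, Jongbloed and Wellner in [10, 11] when $k=2$. For $k\ge3$ the obstacle has been the *gap problem*: to show that neighboring knots of the estimator are $O_P(n^{-1/(2k+1)})$ apart. Balabdaoui and Wellner in [4] derived this, and a limit law for $k$-monotone densities, from a conjecture on Hermite spline interpolation. Balabdaoui, Foucart and Wellner in [3] showed that the conjecture is false. We know of no unconditional proof.

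A roughness penalty was combined with such restrictions by Wright and Wegman in [24], Tantiyaswasdikul and Woodroofe in [22], and Mammen and Thomas-Agnan in [15]. Related spline estimators are studied by Shen and Wang in [20] and Lebair and Shen in [13]. Our starting point is the paper of Pal and Woodroofe [17], called PW below. For $k=m=1$ they view the penalized estimator as the solution of a perturbed linear differential equation. They bound the perturbation by a Kiefer–Wolfowitz theorem and obtain a normal limit when the penalty is large enough. The same program for general $k$ meets the gap problem, since the perturbation is controlled through the distance between knots.

Here we bound the perturbation directly. It is the $k$th derivative of a non-negative Lagrange multiplier, and the local mass of this multiplier can be estimated together with the local squared error. The bound is uniform in the penalty and does not refer to the knots.

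Section 2 defines and characterizes the estimator. Section 3 has the main results, for equally spaced designs, $k<2m$, and interior points where the regression function is smooth with positive $k$th derivative. Theorem 1 gives a non-normal limit when $\alpha n^{2m/(2k+1)}$ converges, including the case $\alpha=0$. Theorem 2 gives a kernel representation and a normal limit when this quantity diverges and $\alpha=O(n^{-2m/(4m+1)})$. Section 4 treats confidence intervals, the gap problem, a Kiefer–Wolfowitz theorem of every order, and $k$-monotone densities. Boundary points, and points where the $k$th derivative vanishes, are not covered.

Some of the ideas have precedents. Three regimes of smoothing occur for isotonized kernel estimators; see van der Vaart and van der Laan [23] and Anevski and Hössjer [1]. The Green's function is used as in Silverman [21] and PW. The iteration in Proposition 1 is of the Caccioppoli–Campanato type (Giaquinta [9]), and running it down to a random scale is an idea from stochastic homogenization (Armstrong and Smart [2]).

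## 2 The Smoothing Spline

Consider the model
$$Y_i=\phi(t_i)+\epsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n .$$
A function is *$k$-convex* if all its divided differences of order $k$ are non-negative. In the interior of its domain, $f^{(k)}$ is then a non-negative measure. For $k\ge2$, $f^{(k-2)}$ is convex there, and $f^{(k-1)}$ denotes its right derivative. Conversely, a continuous function with non-negative $k$th distributional derivative is $k$-convex; see [19].

Fix integers $k,m\ge1$, and write $\alpha=\alpha_n=h^{2m}\ge0$. Let $\mathcal V$ be the Sobolev space $\mathcal H^m[0,1]$ if $\alpha>0$, and $C[0,1]$ if $\alpha=0$. Let $\mathcal V^+$ be the cone of its $k$-convex members. The estimator $\hat f$ minimizes
$$\frac1n\sum_{i=1}^n\{Y_i-f(t_i)\}^2+\alpha\int_0^1 f^{(m)}(t)^2\,dt \tag{1}$$
over $\mathcal V^+$. Terms with a zero coefficient are always omitted.

For $\alpha>0$ and $n\ge m$, the minimizer is a Hilbert space projection. For $\alpha=0$, any measurable choice of minimizer is allowed. Existence is classical for $k=1$. For $k\ge2$, the vector of $k$th divided differences of $f$ on the design is $\int M\,df^{(k-1)}$, where $M$ is a vector of B-splines. It ranges over the convex cone generated by $M([t_2,t_{n-1}])$. This is a compact subset of the non-negative orthant that omits the origin, so the cone is closed and a minimizer exists.

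We use the following assumptions.

**(A1)** The errors are i.i.d. with mean $0$ and variance $\sigma^2\in(0,\infty)$, and $\phi$ is bounded and $k$-convex on $[0,1]$.

**(A2)** $t_0\in(0,1)$, $\phi$ is $C^k$ near $t_0$, and $b=\phi^{(k)}(t_0)>0$.

**(A3)** $k<2m$ and $nh^{4m+1}=O(1)$. Unless $\alpha=0$ for all $n$, $\phi$ is $C^{2m}$ near $t_0$.

When $\alpha\equiv0$ we set $m=k$, so that (A3) is no restriction. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Characterization of the estimator

Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be the inner product and norm for the uniform distribution on the design. Put
$$\Lambda(v)=\langle \hat f-Y,v\rangle_n+\alpha\int \hat f^{(m)}v^{(m)},\qquad 
[\chi,f]=\sum_{j<k}\binom kj\chi^{(k-j)}f^{(j)} .$$
Thus $(\chi f)^{(k)}=\chi f^{(k)}+[\chi,f]$.

**Lemma 1.** *There is a non-negative Radon measure $H$ on $(0,1)$ such that*
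$$\Lambda(v)=\int v^{(k)}\,dH \tag{2}$$
*whenever $v\in\mathcal V\cap C^k$ and $v^{(k)}$ has compact support in $(0,1)$. Moreover,*
$$\Lambda(\chi\hat f)=\int[\chi,\hat f]\,dH\qquad\text{for all }\chi\in C_c^\infty(0,1). \tag{3}$$

*Proof:* Optimality gives $\Lambda\ge0$ on $\mathcal V^+$. In particular, $\Lambda$ vanishes on polynomials of degree less than $k$. Let $I^k$ denote $k$-fold integration. Then $\psi\mapsto\Lambda(I^k\psi)$ is a non-negative distribution, and hence a measure $H$. This proves (2) for smooth $v$, and mollification gives the stated case.

If $\alpha=0$ or $m<k$, then $|\Lambda(I^k\psi)|$ is at most a multiple of $\|\psi\|_{L^1}$. In that case $H$ has a bounded density, and (2) extends to $v=I^k\psi$ for integrable $\psi$ with compact support.

Now take $v=I^k[\chi,\hat f]$. If $\alpha>0$ and $m\ge k$, then $v\in\mathcal V\cap C^k$. So (2) holds for this $v$ in all cases. The function $z=\chi\hat f-v\in\mathcal V$ has $z^{(k)}=\chi\hat f^{(k)}$. Hence $\hat f\pm\eta z\in\mathcal V^+$ for small $\eta$, and $\Lambda(z)=0$. This is (3). $\square$

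Two further lemmas are needed. Their proofs are in the Appendix.

**Lemma 2.** *Let $f$ be $k$-convex on $I=(x-3r,x+3r)$. Let $\nu$ be a measure with $\nu(I')\ge|I'|/2$ for every subinterval $I'$ of length at least $r/(2k)$. Then*
$$\sum_{j<k}r^j\sup_{|s-x|\le r}|f^{(j)}(s)|+r^{k-1}f^{(k)}([x-r,x+r])\le C\Big(\frac1r\int_I f^2d\nu\Big)^{1/2},$$
*where $C$ depends only on $k$.*

**Lemma 3.** *Under (A1), if $\alpha\to0$, then for each compact $J\subset(0,1)$,*
$$\|\hat f-\phi\|_n^2+\alpha\int(\hat f^{(m)})^2+H(J)=o_P(1).$$

## 3 Asymptotic properties of the estimator

Assume (A1)–(A3). Choose $J=[t_0-d,t_0+d]\subset(0,1)$, inside the neighborhood where $\phi$ is smooth, so that $b/2\le\phi^{(k)}\le2b$ on $J$. Define
$$\delta=\Big(\frac{\sigma^2}{nb^2}\Big)^{1/(2k+1)},\qquad a=b\delta^k=\frac{\sigma}{\sqrt{n\delta}},\qquad \kappa_n=\frac h\delta,\qquad L=\frac d\delta, \tag{4}$$
and
$$u_n(s)=\frac{(\hat f-\phi)(t_0+\delta s)}{a},\qquad |s|\le L .$$

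### 3.1 The local equations

We first consider a deterministic problem. Write $B_R=(-R,R)$. The *data* are a number $\kappa\ge0$ together with a measure $\nu$, a continuous function $g$, and a bounded right continuous function $X$ on $[-L,L]$. They are *regular* if $1/2\le g\le2$ and $|I|/2\le\nu(I)\le2|I|$ for all intervals with $|I|\ge1/(2k)$.

Given a function $u$, put
$$\mathcal L(v)=\int uv\,d\nu+\kappa^{2m}\int u^{(m)}v^{(m)}\,ds+\int X\,dv .$$
A *solution* is a function $u$ and a non-negative Radon measure $H$ on $B_L$ with the following properties.

**(S1)** $u+I^kg$ is $k$-convex, and $u\in\mathcal H^m_{\rm loc}$ if $\kappa>0$.

**(S2)** $\mathcal L(v)=\int v^{(k)}dH$ for all $v\in C_c^\infty(B_L)$.

**(S3)** $\mathcal L(\chi u)\le\int([\chi,u]-\chi g)\,dH$ for all non-negative $\chi\in C^\infty_c(B_L)$.

The estimator supplies a solution. Let $s_i=(t_i-t_0)/\delta$, let $\nu_n$ put mass $1/(n\delta)$ at each $s_i$, and let $g_n(s)=\phi^{(k)}(t_0+\delta s)/b$. Define $X_n$ by $X_n(0)=0$ and
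$$X_n(y)-X_n(x)=\frac1{\sigma\sqrt{n\delta}}\sum_{x<s_i\le y}\epsilon_i-(-1)^m\frac\alpha a\int_x^y\phi^{(2m)}(t_0+\delta s)\,ds. \tag{5}$$
Let $H_n$ be the image of $H/(a\delta^{k+1})$ under $t\mapsto(t-t_0)/\delta$.

After integration by parts, $\mathcal L$ is $\Lambda/(a\delta)$ in the new variable. So (2) gives (S2) for $(u_n,H_n)$. Subtracting (2) with $v=\chi\phi$ from (3) gives (S3), with equality. The data $(\kappa_n,\nu_n,g_n,X_n)$ are regular for large $n$. Also, for $\alpha>0$,
$$\alpha/a=\kappa_n^{2m}\delta^{2m-k}/b=(nh^{4m+1}/\kappa_n)^{1/2}/\sigma .$$
Hence $\alpha/a$ is bounded, and it tends to zero if $\kappa_n$ is bounded.

Return to a general solution with regular data. Apply Lemma 2 to $u(s)+2(s-x)^k/k!$. For $r\ge1$ and $(x-3r,x+3r)\subset B_L$, this gives
$$\sum_{j<k}r^j\sup_{|s-x|\le r}|u^{(j)}(s)|+r^{k-1}|u^{(k)}|([x-r,x+r])\le C\big(r^k+r^{-1/2}\|u\|_{x,r}\big), \tag{6}$$
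where $\|u\|_{x,r}^2=\int_{|s-x|<3r}u^2d\nu$.

Let $o_j$ be the oscillation of $X$ on $[j,j+1]$. Define the *energy* and the *noise* by
$$\mathcal E(R)=\int_{B_R}u^2d\nu+\kappa^{2m}\int_{B_R}(u^{(m)})^2ds+H(B_R),\qquad N(R)=\sum_{[j,j+1]\subset[-R,R]}o_j^2 .$$
Put $p=4m+1$, and note that $p>2k+2$. The next proposition turns consistency into a local rate.

**Proposition 1.** *There is an $\eta_0>0$, depending only on $k$ and $m$, with the following property. Suppose the data are regular, $\mathcal E(L)\le\eta_0L^{2k+1}$, and $N(R)\le AR$ for $R_0\le R\le L$, where $A\ge1$ and $R_0\ge1+\kappa$. Then*
$$\mathcal E(R)\le C\{R+(R/L)^pL^{2k+1}\},\qquad R_0\le R\le L,$$
*where $C$ depends only on $k$, $m$ and $A$.*

*Proof:* Let $\rho\in(0,1/2]$ be chosen below, and set $\eta_0=\rho^{2k+2}$. Consider an $R$ with
$$R_0/\rho\le R\le L/4,\qquad \mathcal E(4R)\le\eta_0(4R)^{2k+1}. \tag{7}$$
Fix $\chi_0\in C_c^\infty(-2,2)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $[-1,1]$. Apply (S3) with $\chi(s)=\chi_0(s/R)$. Since $g\ge1/2$, we get $\mathcal E(R)/2\le T_1+T_2+T_3$, where
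$$T_1=\int|[\chi,u]|\,dH,\quad T_2=\kappa^{2m}\int|u^{(m)}|\,|(\chi u)^{(m)}-\chi u^{(m)}|,\quad T_3=\Big|\int X\,d(\chi u)\Big| .$$

For $T_1$, use (6) with $r=\rho R$, together with (7). For $j<k$,
$$R^{j-k}\sup_{B_{2R}}|u^{(j)}|\le C\big(\rho^{k-j}+\rho^{-j-1/2}\eta_0^{1/2}\big)\le C\rho .$$
Hence $T_1\le C\rho\,\mathcal E(4R)$.

For the other two terms, note that
$$\sum_{|j|<2R+1}(1+\|u\|_{j,1})^2\le C\{R+\mathcal E(4R)\}. \tag{8}$$
By (6) with $r=1$, the right side of (8) also bounds $\int_{B_{2R}}u^2ds$. In $L^2(B_{2R})$ we have the interpolation inequality
$$\kappa^j\|u^{(j)}\|\le C(\|u\|+\kappa^m\|u^{(m)}\|),\qquad j<m,\quad 0<\kappa\le R.$$
As $\kappa\le\rho R$,
$$T_2\le C\sum_{j<m}(\kappa/R)^{m-j}\,\kappa^m\|u^{(m)}\|\,\kappa^j\|u^{(j)}\|\le C\rho\{R+\mathcal E(4R)\}.$$

For $T_3$, use the partition of unity $\psi_j(s)=(1-|s-j|)_+$. By (6), the total variation of $\psi_j\chi u$ is at most $C(1+\|u\|_{j,1})$. Therefore
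$$\Big|\int X\,d(\psi_j\chi u)\Big|=\Big|\int \{X-X(j)\}\,d(\psi_j\chi u)\Big|\le C(o_{j-1}+o_j)(1+\|u\|_{j,1}).$$
Summing and using (8), we find $T_3\le\rho\{R+\mathcal E(4R)\}+C\rho^{-1}N(4R)$.

The constants so far depend only on $k$ and $m$. We can therefore fix $\rho$ so that (7) implies
$$\mathcal E(R)\le4^{-p}\mathcal E(4R)+C_1AR. \tag{9}$$
Choose $C_2\ge1/\rho$ with $C_1A\le\eta_0C_2^{2k}/2$. If $R\ge C_2R_0$, then (7) and (9) give $\mathcal E(R)\le\eta_0R^{2k+1}$. This is the hypothesis needed at the next smaller scale. By induction,
$$\mathcal E(R)\le(R/L)^p\mathcal E(L)+2C_1AR\qquad\text{for all } R=4^{-i}L\ge C_2R_0 .$$
If $C_2R_0\le L$, then for each $R\in[R_0,L]$ one of these radii lies in $[R,4C_2R]$, and the result follows because $\mathcal E$ is non-decreasing. If $C_2R_0>L$, it follows from $\mathcal E(R)\le\mathcal E(L)$. $\square$

We check the hypotheses for the estimator. Since $a^2\delta=b^2\delta^{2k+1}$, Lemma 3 gives $\mathcal E_n(L)=o_P(L^{2k+1})$.

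The integral in (5) adds a bounded amount to each $o_j$. The squared oscillations of the sum in (5) are independent. Each is stochastically dominated by the squared range of a walk with $\lceil n\delta\rceil$ steps $\epsilon_i/(\sigma\sqrt{n\delta})$, which has bounded mean by Doob's inequality. The maximal inequality for averages of i.i.d. variables then gives
$$P\Big\{\sup_{1\le R\le L}N(R)/R>A\Big\}\le C/A.$$
Consequently there are random variables $M_n=O_P(1)$ such that
$$\mathcal E_n(R)\le M_n\{R+(R/L)^pL^{2k+1}\},\qquad 1+\kappa_n\le R\le L. \tag{10}$$

### 3.2 The limit process

Let $W$ be a continuous function on $\mathbb R$. The *limit system* is (S1)–(S3) on the whole line, with $\nu$ equal to Lebesgue measure, $g=1$ and $X=W$. A solution is *tempered* if $\sup_{R\ge1}\mathcal E(R)/R<\infty$. In the sense of distributions, (S2) reads
$$u+(-1)^m\kappa^{2m}u^{(2m)}-W'=(-1)^kH^{(k)}. \tag{11}$$

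There are two cases.

- *Case I:* $\kappa>0$ and $m\ge k$. Then $u^{(k-1)}$ is continuous.
- *Case II:* $\kappa=0$ or $m<k$. Integrating (11) $k$ times shows that $H$ has a continuous density, also written $H$.

In both cases, $H$ gives no mass to the discontinuities of $u^{(k-1)}$.

**Proposition 2.** *Two tempered solutions of the limit system, with the same $W$ and $\kappa$, have the same $u$.*

*Proof:* Let the solutions be $(u_i,H_i)$, with functionals $\mathcal L_i$, and put $w=u_1-u_2$. A mollification of $u_2$ has $k$th derivative at least $-1$. Multiply it by $\chi\ge0$, use the product in (S2) for the first solution, and pass to the limit. In either case this gives
$$\mathcal L_1(\chi u_2)\ge\int([\chi,u_2]-\chi)\,dH_1 .$$
With (S3) we obtain $\mathcal L_1(\chi w)\le\int[\chi,w]\,dH_1$. Add the same inequality with the indices exchanged. The terms in $W$ cancel, and
$$\int\chi w^2+\kappa^{2m}\int w^{(m)}(\chi w)^{(m)}\le\int[\chi,w]\,d(H_1-H_2). \tag{12}$$

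Both solutions are tempered. So there are $x_l\to\infty$ and $y_l\to-\infty$ such that their energies within distance $3$ of these points are bounded in $l$. In (12), let $\chi=1$ on $[y_l,x_l]$, with transitions of fixed shape and length one. Then
$$\int_{y_l}^{x_l}\{w^2+\kappa^{2m}(w^{(m)})^2\}\le C\{T(x_l)+T(y_l)\}, \tag{13}$$
where
$$T(x)=\sum_{j<k}\int_{x-1}^{x+1}|w^{(j)}|\,d|H_1-H_2|+\kappa^{2m}\|w\|^2_{\mathcal H^m(x-1,x+1)} .$$
By (6), the right side of (13) is bounded. Hence $w\in L^2(\mathbb R)$, and $w\in\mathcal H^m(\mathbb R)$ if $\kappa>0$. In particular, the last term of $T(x_l)$ tends to zero.

In Case I, $w^{(j)}\to0$ at infinity for $j<k$, so $T(x_l)\to0$.

In Case II, subtract the two equations (11). On $[x_l-1,x_l+1]$, the density of $H_1-H_2$ is a polynomial of degree less than $k$ plus a function tending uniformly to zero. Its $L^1$ norm is bounded, and hence so is its supremum. By (6), the functions $w^{(j)}(x_l+\cdot)$, $j<k$, are bounded in supremum and in variation on $[-1,1]$. They are therefore precompact in $L^1$. They tend to zero as distributions, and hence in $L^1$. Again $T(x_l)\to0$.

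The same argument applies to $y_l$, and (13) gives $w=0$. $\square$

The next lemma is proved in the Appendix.

**Lemma 4.** *Let $(u_n,H_n)$ be solutions with regular data on $B_{L_n}$, where $L_n\to\infty$. Suppose that $\kappa_n\to\kappa<\infty$, that $\nu_n$ tends vaguely to Lebesgue measure, and that $g_n\to1$ and $X_n\to W$ locally uniformly, with $W$ continuous. Suppose also that $\limsup_n\mathcal E_n(R)\le MR$ for all $R\ge1$.*

*Then the limit system has a solution with $\mathcal E(R)\le MR$ for $R\ge1$, and $u_n\to u$ in $L^1_{\rm loc}$. Moreover, $u_n^{(j)}(s)\to u^{(j)}(s)$ for all $j<k$ at every continuity point $s$ of $u^{(k-1)}$.*

**Theorem 1.** *Let $W$ be a standard two-sided Brownian motion and let $\kappa\ge0$. With probability one, the limit system has a tempered solution. Its first component $U_\kappa$ is unique and is a stationary process.*

*If (A1)–(A3) hold and $\kappa_n\to\kappa$, then $u_n\Rightarrow U_\kappa$ in $L^1_{\rm loc}$, and*
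$$\left(\frac{\hat f^{(j)}(t_0)-\phi^{(j)}(t_0)}{b\,\delta^{k-j}}\right)_{0\le j<k}\Rightarrow\big(U_\kappa^{(j)}(0)\big)_{0\le j<k}. \tag{14}$$
*In particular, under (A1) and (A2), the unpenalized least squares estimator satisfies (14) with $\kappa=0$ for every $k$.*

*Proof:* Let $\mathcal G_M$ be the set of continuous $W$ admitting a solution with $\mathcal E(R)\le MR$ for $R\ge1$. By Proposition 2 and Lemma 4, $\mathcal G_M$ is closed and the solution map $\Phi:W\mapsto u$ is continuous on it. Thus $\Phi$ is a Borel map on $\mathcal G=\bigcup_M\mathcal G_M$.

Suppose $\kappa_n\to\kappa$. Donsker's theorem gives $X_n\Rightarrow W$, and the $M_n$ of (10) are tight. Every subsequence therefore has a further subsequence along which $(X_n,M_n)$ converges almost surely on a Skorokhod representation. We attach $(u_n,H_n)$ to this representation through their conditional laws.

For fixed $R$, $(R/L)^pL^{2k+1}\to0$. So Lemma 4 applies to almost every sample point. It shows that $W\in\mathcal G$ almost surely and that $u_n\to\Phi(W)$. Taking $\phi(t)=t^k$ and $h=\kappa\delta$ proves existence for each $\kappa$. We set $U_\kappa=\Phi(W)$.

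A translate of a tempered solution is a tempered solution for the translated path. Adding a constant to $W$ does not change the system. Uniqueness therefore implies stationarity. Since $U_\kappa^{(k-1)}$ has only countably many discontinuities, stationarity and Fubini's theorem show that it is almost surely continuous at $0$. The last part of Lemma 4 now gives (14). $\square$

The solution satisfies the complementarity relation
$$H\cdot(U_\kappa^{(k)}+1)=0. \tag{15}$$
The product is well defined. In Case II, $H$ is continuous. In Case I, $U_\kappa^{(k)}$ is continuous if $m>k$, while both factors are locally square integrable if $m=k$, by (11). In each situation mollification extends (S2) to $v=\chi U_\kappa$. Comparison with (S3) shows that the non-negative product in (15) has integral at most zero against every $\chi\ge0$.

*Remark:* For $\kappa=0$, let $\mathbb Y$ be a $(k-1)$-fold primitive of $W(s)+s^{k+1}/(k+1)!$, and put $\mathbb H=\mathbb Y+(-1)^kH$. Then $\mathbb H^{(k)}=U_0+s^k/k!$ is $k$-convex, $(-1)^k(\mathbb H-\mathbb Y)\ge0$, and $\int(\mathbb H-\mathbb Y)\,d\mathbb H^{(2k-1)}=0$. These relations describe the greatest convex minorant for $k=1$ and the invelope of [10] for $k=2$. Up to scaling and reflection they are the relations of [4] for general $k$. Our condition at infinity is temperedness.

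**Proposition 3.** *The variable $U_\kappa(0)$ has mean zero and a continuous distribution function $F_\kappa$. Its law depends continuously on $\kappa\in[0,\infty)$. For constants depending on $k,m,\kappa$,*
$$P\{|U_\kappa(0)|>x\}\le C\exp(-cx^{2+1/k}),\qquad x>0 .$$
*In particular, $U_\kappa(0)$ is not normal.*

*Proof:* For Brownian motion the $o_j^2$ are i.i.d., with a finite moment generating function near zero. Take $A=4\,\mathbb E o_0^2$, and let $R_W\ge1$ be the least number such that $N(R)\le AR$ for all $R\ge R_W$. Chernoff's bound gives $P(R_W>x)\le Ce^{-cx}$. Apply Proposition 1 to the tempered solution and let $L\to\infty$. With $C$ independent of $\kappa$,
$$\mathcal E(R)\le C(R+R_W+\kappa),\qquad R>0. \tag{16}$$

Using (6) with $r=(R_W+\kappa)^{1/(2k+1)}$, we get $|U_\kappa(0)|\le C(R_W+\kappa)^{k/(2k+1)}$. This proves the tail bound. Continuity in $\kappa$ follows from (16) and Lemma 4.

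Next take expectations in (S2) with $v=\chi_0(s/R)$. The penalty term has mean zero by stationarity and integration by parts. So (16) gives $R\,|\mathbb EU_\kappa(0)|\le CR^{1-k}$ for large $R$, and the mean is zero.

Suppose finally that $U_\kappa(0)$ has an atom at $x$. By stationarity, the set $S=\{s:U_\kappa(s)=x\}$ has positive measure with positive probability. If an a.e. differentiable function is constant on a set, its derivative vanishes a.e. on that set. Hence the absolutely continuous part of $U_\kappa^{(k)}+1$ has density one a.e. on $S$. There are two possibilities.

- If $\kappa>0$ and $m>k$, then $U_\kappa^{(k)}$ is continuous. By (15), $H$ vanishes near some density point of $S$. There, by (11), $(-1)^m\kappa^{2m}U_\kappa^{(2m-1)}$ equals $W-\int U_\kappa$ plus a constant, and it vanishes a.e. on $S$.
- Otherwise $H$ has a density, which vanishes a.e. on $S$ by (15). So does $Q=(-1)^m\kappa^{2m}U_\kappa^{(2m-k)}-(-1)^kH$. By (11), $Q\in C^{k-1}$ and $Q^{(k-1)}$ equals $W-\int U_\kappa$ plus a constant. This too vanishes a.e. on $S$.

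In both situations $W$ agrees with a locally Lipschitz function on a set of positive measure. At a density point $s$ of that set, the proportion of $t\in(0,\eta)$ with $|W(s+t)-W(s)|\le t^{3/4}$ tends to one as $\eta\to0$. But for fixed $s$ the expected proportion tends to zero. By Fatou's lemma and Fubini's theorem, such points almost surely form a null set, a contradiction. $\square$

### 3.3 Green's function

Let
$$K(s)=\frac1{2\pi}\int\frac{e^{i\xi s}}{1+\xi^{2m}}\,d\xi,\qquad K_h(s)=h^{-1}K(s/h).$$
Then $K_h$ is the Green's function of $1+(-1)^mh^{2m}D^{2m}$ on the line, and $\int K=1$. The function $K$ is smooth away from zero, and $K^{(2m-2)}$ is Lipschitz. All its derivatives decay exponentially. For $m=1$, $K(s)=e^{-|s|}/2$.

**Theorem 2.** *If (A1)–(A3) hold and $\kappa_n\ge1$, then*
$$\hat f(t_0)=\phi(t_0)+(-1)^{m+1}\alpha\{\phi^{(2m)}(t_0)+o(1)\}+\frac1n\sum_{i=1}^nK_h(t_i-t_0)\epsilon_i+O_P\big(n^{-2k/(2k+1)}h^{-k}\big).$$

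*Proof:* Write $\kappa=\kappa_n$. By (A3), $(\kappa/L)^pL^{2k+1}=O(nh^{4m+1})=O(1)$. Summing (10) over intervals of length $\kappa$ therefore gives
$$\frac1\kappa\int_{B_L} e^{-c|s|/\kappa}dH_n+\frac1\kappa\sum_{|j|\le L/2+1}e^{-c|j|/\kappa}(1+\|u_n\|_{j,1})^2=O_P(1). \tag{17}$$

Let $v(s)=\chi_0(4s/L)K_\kappa(s)$. Since $k\le2m-1$, we have $|v^{(j)}(s)|\le C\kappa^{-j-1}e^{-c|s|/\kappa}$ for $j\le k$. Apply (S2) to mollifications of $v$ and use (17). This shows that $\mathcal L(v)=O_P(\kappa^{-k})$.

We evaluate $\mathcal L(v)$. By (6) and (17), the total variation of $u_nv$ is $O_P(1)$. So replacing $\nu_n$ by Lebesgue measure costs $O_P(1/(n\delta))$, which is $O_P(\kappa^{-k})$. By the defining property of $K_\kappa$,
$$\int u_nv\,ds+\kappa^{2m}\int u_n^{(m)}v^{(m)}ds=u_n(0)+\int u_n e\,ds,$$
where $e$ is supported on $L/4\le|s|\le L/2$ and $|e|\le Ce^{-cL/\kappa}$. Since $L/\kappa\ge cn^{1/(4m+1)}$ and $\int_{B_{L/2}}|u_n|=O_P(n)$, the last integral is negligible. Hence
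$$u_n(0)=\int v\,dX_n+O_P(\kappa^{-k}). \tag{18}$$

Multiply by $a$ and insert (5). Removing the cutoff from the sum has an exponentially small effect. Finally, $a\kappa^{-k}=b\delta^{2k}h^{-k}$. $\square$

**Corollary 1.** *Assume (A1)–(A3). There are a non-random centering and scaling under which $\hat f(t_0)$ has a non-degenerate normal limit if and only if $\alpha n^{2m/(2k+1)}\to\infty$. In that case,*
$$\sqrt{nh}\,\big\{\hat f(t_0)-\phi(t_0)-(-1)^{m+1}\alpha\phi^{(2m)}(t_0)\big\}\Rightarrow N\Big[0,\sigma^2\int K^2\Big]. \tag{19}$$

*Proof:* The condition says that $\kappa_n\to\infty$. After multiplication by $\sqrt{nh}$, the remainder in Theorem 2 is $O_P(\kappa_n^{1/2-k})$. So (19) follows from Lindeberg's theorem.

If the condition fails, $\kappa_n$ has a convergent subsequence. Along it, Theorem 1 and Proposition 3 give a non-degenerate, non-normal limit. The convergence of types theorem excludes a normal one. $\square$

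*Remark:* For $k=m=1$, Theorem 2 is the representation of PW at a fixed point, with the logarithm removed from the remainder. The condition for normality is $\alpha n^{4/3}\to\infty$ for the monotone cubic spline, and $\alpha n^{4/5}\to\infty$ for the convex cubic spline.

## 4 Applications

### 4.1 Confidence intervals and the choice of $\alpha$

One need not decide which regime applies. Let $\hat\sigma$ be any consistent estimator of $\sigma$. With $r=1/\log n$, put
$$\hat b=r^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\hat f(t_0+jr).$$
Define $\hat\delta$, $\hat a$ and $\hat\kappa$ by substituting $\hat\sigma$ and $\hat b$ in (4).

**Corollary 2.** *Assume (A1)–(A3) and $nh^{4m+1}\to0$; the choice $\alpha=0$ is allowed. For $0<\gamma<1$, the interval*
$$\Big\{y:\ \gamma/2\le F_{\hat\kappa}\big((\hat f(t_0)-y)/\hat a\big)\le1-\gamma/2\Big\}$$
*covers $\phi(t_0)$ with probability tending to $1-\gamma$.*

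*Proof:* Let $R=r/\delta$. By (10), $\mathcal E_n(3kR)=o_P(R^{2k+1})$. Applying (6) at radius $\rho R$, with $\rho$ arbitrarily small, gives $\sup_{|s|\le kR}|u_n(s)|=o_P(R^k)$. Thus $\hat b\to b$ in probability.

It suffices to consider subsequences on which $\kappa_n$ has a limit in $[0,\infty]$. If the limit $\kappa$ is finite, Proposition 3 shows that $F_{\hat\kappa}\to F_\kappa$ uniformly, in probability, and Theorem 1 applies.

For an infinite limit, repeat the proof of (18) for the limit system, using (16) in place of (10). It gives $U_\kappa(0)=\int K_\kappa\,dW+O_P(\kappa^{-k})$. So $\sqrt\kappa\,U_\kappa(0)\Rightarrow N[0,\int K^2]$ as $\kappa\to\infty$. Since $\sqrt{\hat\kappa}/\hat a=\sqrt{nh}/\hat\sigma$, the result follows from (19). $\square$

*Remark:* The limits (14) and (19) persist if $\alpha_n>0$ is replaced by a data-dependent $\hat\alpha$ with $\hat\alpha/\alpha_n\to1$ in probability. The arguments involving $\alpha$ are pathwise, except for the central limit theorem in (19). There, the process $\theta\mapsto\sqrt{h/n}\sum_iK_{\theta h}(t_i-t_0)\epsilon_i$ has a derivative with bounded second moment on $[1/2,2]$, and so is stochastically equicontinuous.

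### 4.2 Knots and a Kiefer–Wolfowitz theorem

In this subsection $\alpha=0$. A *knot* is a point of the support of $\hat f^{(k)}$. If an interval $I\subset B_L$ of length $\ell\ge3$ contains no rescaled knot, then
$$\int_Iu_n^2\,d\nu_n\ge c\,\ell^{2k+1}. \tag{20}$$
To see this, divide $I$ into $2k+1$ equal parts. In every other part choose a point where $u_n^2\le C\ell^{-1}\int_Iu_n^2d\nu_n$. The divided difference of $u_n$ at these $k+1$ points is at most $C\ell^{-k-1/2}(\int_Iu_n^2d\nu_n)^{1/2}$ in absolute value. It is also at most $-1/(2\,k!)$, because $u_n^{(k)}=-g_n$ on $I$.

**Corollary 3.** *Under (A1) and (A2), for each fixed $q$ there are $q$ knots on each side of $t_0$ within a distance $O_P(n^{-1/(2k+1)})$.*

*Proof:* If $(0,R)$ or $(-R,0)$ contains fewer than $q$ rescaled knots and $R\ge3q$, then $\mathcal E_n(R)\ge c(R/q)^{2k+1}$ by (20). By (10), the upper limit of the probability of this event tends to zero as $R\to\infty$. $\square$

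The argument of PW rests on the closeness of the cumulative sum diagram to its convex minorant, a result of [12] adapted to regression in [16]. For $k=2$, see [5] for densities and [8] for uniform rates in regression. We obtain the corresponding statements for every $k$. Let
$$\hat F(t)=\frac1n\sum_{t_i\le t}\hat f(t_i),\qquad G(t)=\frac1n\sum_{t_i\le t}Y_i,\qquad \rho_n=\Big(\frac{\log n}n\Big)^{1/(2k+1)} .$$

**Theorem 3.** *Assume (A1), with $\alpha=0$ and errors whose moment generating function is finite near zero. Suppose $\phi^{(k)}$ is continuous and positive on a neighborhood of a compact interval $J_0\subset(0,1)$. Then*
$$\sup_{J_0}|\hat F-G|=O_P(\rho_n^{k+1}),\qquad \sup_{J_0}|\hat f^{(j)}-\phi^{(j)}|=O_P(\rho_n^{k-j}),\quad 0\le j<k .$$
*The longest knot-free subinterval of $J_0$ has length $O_P(\rho_n)$.*

*Proof:* By compactness it is enough to treat $[t_0-d/2,t_0+d/2]$. Bernstein's maximal inequality gives $P(o_j>x)\le Ce^{-cx^2}$ for $x\le\log n$. Hence $\max_j o_j\le\log n$ with probability tending to one, and the independent variables $\min(o_j,\log n)^2$ have a uniformly bounded exponential moment.

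Choose $A$ large, and apply Chernoff's bound and a union bound. With probability tending to one, the noise in $[x-R,x+R]$ is at most $AR$ for all integers $|x|\le L/2+1$ and all $\log n\le R\le L/4$. Apply Proposition 1 around each such $x$, on an interval of radius $L/4$. With probability tending to one, the energy within distance $3\log n$ of every such $x$ is then at most $C\log n$.

Put $r=(\log n)^{1/(2k+1)}$. By (6), $|u_n^{(j)}|\le Cr^{k-j}$ on $[x-r,x+r]$. By (20), knot-free intervals have length at most $Cr$. This proves the last two assertions.

For the first, let $D(s)=(\hat F-G)(t_0+\delta s)/(a\delta)$, so that $dD=u_n\,d\nu_n-dX_n$. By the Cauchy–Schwarz inequality, the oscillation of $D$ on $[x-r,x+r]$ is at most $C(r\log n)^{1/2}=Cr^{k+1}$.

Since $\hat F(1)=G(1)$, equation (2) gives $-\int Dv'=\int v^{(k)}dH_n$ whenever $v'\in C_c^\infty(B_L)$. Take $v'$ to be a probability density on $(x-r,x+r)$ with $|v^{(k)}|\le Cr^{-k}$. Then a weighted average of $D$ is at most $Cr^{-k}\log n=Cr^{k+1}$ in absolute value. Thus $|D|\le Cr^{k+1}$ throughout the interval. $\square$

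### 4.3 Estimation of a $k$-monotone density

Let $k\ge2$. Let $\mathcal M$ be the cone of integrable functions on $(0,\infty)$ of the form $f(t)=\int(y-t)_+^{k-1}\mu(dy)$ with $\mu\ge0$. Let $\mathbb P_n$ be the empirical distribution of a sample from a density $f_0\in\mathcal M$.

The maximum likelihood estimator maximizes $\int\log f\,d\mathbb P_n-\int f$ over $\mathcal M$. The least squares estimator minimizes $\frac12\int f^2-\int f\,d\mathbb P_n$ over $\mathcal M\cap L^2$. We use the following result of Balabdaoui and Wellner [6], which does not involve the interpolation conjecture: both estimators exist and, if $f_0$ is bounded, converge almost surely to $f_0$, uniformly on $[c,\infty)$ for each $c>0$.

**Theorem 4.** *Let $f_0\in\mathcal M$ be a bounded density which is $C^k$ near $t_0>0$, with $b=(-1)^kf_0^{(k)}(t_0)>0$. Define $\delta$ by (4) with $\sigma^2=f_0(t_0)$. If $\hat f$ is either estimator, then*
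$$\left(\frac{\hat f^{(j)}(t_0)-f_0^{(j)}(t_0)}{b\,\delta^{k-j}}\right)_{0\le j<k}\Rightarrow\big((-1)^jU_0^{(j)}(0)\big)_{0\le j<k},$$
*and the conclusion of Corollary 3 holds.*

*Proof:* For least squares and maximum likelihood respectively, put
$$\Lambda(v)=\int v\hat f-\int v\,d\mathbb P_n,\qquad \Lambda(v)=f_0(t_0)\Big\{\int v-\int \frac v{\hat f}\,d\mathbb P_n\Big\}.$$
Optimality gives
$$H(y)=\Lambda\big((y-\cdot)_+^{k-1}\big)/(k-1)!\ge0 .$$
The mixing measure of $\hat f$ may be multiplied by $1\pm\eta\chi$ without leaving the cone. So the proof of Lemma 1 applies, with integration started from $+\infty$. It gives (2) and (3) once the direction of $t$ is reversed.

For $v$ supported near $t_0$, we have $\Lambda(v)=\int vw\,(\hat f\,dt-d\mathbb P_n)$, where $w=1$ or $w=f_0(t_0)/\hat f$. The weight $w$ is monotone. Choose $d$ so small that, on a neighborhood of $J'=[t_0-2d,t_0+2d]$, we have $b/2\le(-1)^kf_0^{(k)}\le2b$ and, with probability tending to one, $1/2\le w\le2$.

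Put $t=t_0-\delta s$. Then $u_n=(\hat f-f_0)/a$ solves (S1)–(S3) with the regular data
$$\kappa=0,\qquad d\nu_n=w\,ds,\qquad g_n=(-1)^kf_0^{(k)}/b,\qquad dX_n=w\,dX_n^0,$$
where $dX_n^0$ is the image of $(d\mathbb P_n-f_0\,dt)/(a\delta)$.

By the Komlós–Major–Tusnády approximation, $X_n^0$ can be coupled within $o_P(1)$, uniformly on $B_L$, to a Brownian motion run at speed $f_0(t_0-\delta s)/f_0(t_0)$. Since $w$ is monotone and bounded, integration by parts bounds the oscillations of $X_n$ by a constant times those of $X_n^0$. Hence $\sup_{1\le R\le L}N(R)/R=O_P(1)$. Also $w\to1$ in probability, locally uniformly in $s$. So $X_n\Rightarrow W$, and $\nu_n$ tends to Lebesgue measure.

It remains to show that $\mathcal E_n(L)=o_P(L^{2k+1})$. By consistency, it is enough that $\int_JH=o_P(1)$, where $J=[t_0-d,t_0+d]$. On $J'$, the distribution $H^{(k)}=w(\hat f\,dt-d\mathbb P_n)$ has a primitive that is uniformly $o_P(1)$. Thus $H$ is uniformly within $o_P(1)$ of a polynomial of degree less than $k$, and
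$$\sup_{J'}H\le C\int_JH+o_P(1).$$
Consistency and the shape restriction imply $\sup_{J'}|\hat f^{(j)}-f_0^{(j)}|=o_P(1)$ for $j<k$, by Lemma 2 at a small fixed radius, as in (6). Use (S3) in the original units, with a fixed cutoff supported in $J'$ and equal to one on $J$. It gives
$$\frac b2\int_JH\le o_P(1)\Big(1+\sup_{J'}H\Big).$$
The last two displays imply $\int_JH=o_P(1)$.

Proposition 1 now yields (10), and the proofs of Theorem 1 and Corollary 3 apply unchanged. The signs $(-1)^j$ come from the reflection. $\square$

## 5 Appendix

**Proof of Lemma 2.** By scaling, take $x=0$ and $r=1$, and let $D^2=\int_If^2d\nu$. The condition on $\nu$ lets us choose $x_1<\dots<x_k$ in $(-3,-2)$, at least $1/(2k)$ apart, and $x_{k+1}\in(2,3)$, with $|f(x_i)|\le CD$ for all $i$.

If $P$ is the polynomial of degree less than $k$ interpolating $f$ at $k$ nodes $z_i$, then $k$-convexity gives
$$\{f(s)-P(s)\}\prod_i(s-z_i)\ge0 .$$
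On $[-2,2]$, $f$ therefore lies above the interpolant at $x_1,\dots,x_k$ and below the interpolant at $x_2,\dots,x_{k+1}$. So $|f|\le CD$ there.

Integrating $f^{(k)}$ against a fixed smooth cutoff gives $f^{(k)}([-3/2,3/2])\le CD$. On $(-3/2,3/2)$, $f$ is the $k$-fold integral of this measure plus a polynomial of degree less than $k$. The polynomial is bounded by $CD$, and hence so are its derivatives. $\square$

**Proof of Lemma 3.** Let $\zeta_n$ be the supremum of $|\langle\epsilon,f\rangle_n|$ over $k$-convex $f$ with $\|f\|_n\le1$. Fix $\eta>0$. For large $n$, Lemma 2 bounds the supremum and the variation of each such $f$ on $[\eta,1-\eta]$ by a constant $C_\eta$. Use summation by parts on that interval and the Cauchy–Schwarz inequality outside it. This gives
$$\zeta_n\le\frac{C_\eta}n\max_{l\le n}\Big|\sum_{i\le l}\epsilon_i\Big|+\Big(\frac1n\sum_{t_i\notin[\eta,1-\eta]}\epsilon_i^2\Big)^{1/2}=\sigma\sqrt{2\eta}+o_P(1).$$
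Hence $\zeta_n=o_P(1)$.

Let $\psi$ be a Bernstein polynomial of $\phi$, which is $k$-convex. Put
$$\Delta^2=\|\hat f-\psi\|_n^2+\alpha\|\hat f^{(m)}-\psi^{(m)}\|_{L^2}^2.$$
From $\Lambda(\psi-\hat f)\ge0$ we get
$$\Delta^2\le\big(\|\phi-\psi\|_n+\sqrt\alpha\,\|\psi^{(m)}\|_{L^2}+\zeta_n\big)\Delta+2\zeta_n\|\psi\|_n .$$
The function $\phi$ is bounded and has at most countably many discontinuities. So $\|\phi-\psi\|_n\to\|\phi-\psi\|_{L^2}$, and this limit is arbitrarily small when the degree of $\psi$ is large. This handles the first two terms in the lemma.

For the third, fix a smooth $v$ whose $k$th derivative is non-negative, compactly supported in $(0,1)$, and at least one on $J$. Then $H(J)\le\Lambda(v)=o_P(1)$. $\square$

**Proof of Lemma 4.** By (6), the functions $u_n^{(j)}$, $j<k$, are locally bounded in supremum and in variation. Also $u_n^{(k-1)}(s)+2s$ is non-decreasing. By the theorems of Helly and Rellich, every subsequence has a further subsequence along which the following hold.

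1. $u_n^{(j)}\to u^{(j)}$ locally uniformly for $j\le k-2$. Also $u_n^{(k-1)}(s_n)\to u^{(k-1)}(s)$ whenever $s_n\to s$ and $s$ is a continuity point of $u^{(k-1)}$.
2. $H_n\to H$ vaguely.
3. $\kappa_n^mu_n\to\kappa^mu$ weakly in $\mathcal H^m_{\rm loc}$ and strongly in $\mathcal H^{m-1}_{\rm loc}$.

Conditions (S1) and (S2) pass to the limit, and $\mathcal E(R)\le MR$ by lower semicontinuity. The description of Cases I and II used only (S1) and (S2). So $H$ gives no mass to the discontinuities of $u^{(k-1)}$. By 1 and 2, the right side of (S3) therefore converges.

On the left side, $\int\chi u_n^2\,d\nu_n\to\int\chi u^2\,ds$. The measures $d(\chi u_n)$ have bounded total variation and converge weakly, so
$$\int X_n\,d(\chi u_n)\to\int W\,d(\chi u).$$
By 3, the term $\kappa_n^{2m}\int\chi(u_n^{(m)})^2$ is lower semicontinuous, and the other terms in the Leibniz expansion of $\kappa_n^{2m}\int u_n^{(m)}(\chi u_n)^{(m)}$ converge. Thus (S3) holds in the limit.

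By Proposition 2, $u$ does not depend on the subsequence, so the whole sequence converges. $\square$
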